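\documentclass{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Xx}{\mathcal{X}}
\newcommand{\Tt}{\mathcal{T}}
\newcommand{\Bb}{\mathcal{B}}
\newcommand{\Sys}{\mathfrak{S}}
\newcommand{\Sh}{\mathrm{Sh}}

\begin{document}

\begin{abstract}
Interpolation-inspired closure certificates (ICCs) verify a dynamical system by a chain of functions on pairs of states. They were introduced so that a failed search can be continued with a longer chain in the same template. We study when this always succeeds, for deterministic systems on a compact invariant set and properties given by compact sets.

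If the system has a continuous finite-dimensional linear embedding, then one finite-dimensional template certifies every safety and persistence property that has any continuous ICC. For Schur-stable linear systems, quadratic polynomials suffice, whatever the shape of the sets. For a polynomial map with transients of every length we obtain an exact characterization. Some fixed semi-algebraic template, such as polynomials of a fixed degree or piecewise polynomials of a fixed format, certifies all robust safety properties if and only if the iterates of the map have bounded degree, that is, if and only if the map is super-linearizable.

We also determine how much degree a longer chain saves on safety properties whose unsafe set avoids a quadric region outside which trajectories can remain for up to $N$ steps. For a generic polynomial map of degree $D\ge2$, the worst-case degree is exactly $2D^N$ when chains of any length are allowed. A single function satisfying the implication-based conditions needs less than twice that degree.
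\end{abstract}

\title[Fixed-Template Completeness of ICCs]{Fixed-Template Completeness of Interpolation-Inspired Closure Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section{Introduction}
\label{sec:intro}

Safety-critical control systems are often verified by exhibiting a certificate, a function whose sign conditions imply the property of interest. Barrier certificates \cite{PJ04} are functions of one state and describe inductive sets. Closure certificates \cite{MTZ24} are functions of two states and describe transition invariants \cite{PR04}. In either case one fixes a template, such as the polynomials of a given degree, and searches it by optimization. When the search fails, the usual response is to raise the degree, which quickly becomes expensive.

Oumer, Murali and Zamani \cite{OMZ26} proposed to keep the template and add functions. Their \emph{interpolation-inspired closure certificate} (ICC) is a chain $\Tt_0,\ldots,\Tt_k$ in which $\Tt_i$ over-approximates $i+1$ steps of the system and only $\Tt_k$ has to be inductive. We call $k$ its depth. They prove soundness and report two examples in which an ICC is found although the search for a single function fails. The proposal raises a basic question. \emph{Can the template be chosen once for a given system, so that only the depth depends on the property?}

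For functions of one state this is hopeless, because they must separate the initial set from the unsafe set, and these sets can be arbitrarily intricate. A function of two states can describe the dynamics and ignore the sets. We show that this makes a positive answer possible, and we identify the systems for which it does. Throughout, systems are deterministic and evolve on a compact invariant set, and properties are given by compact sets.

First, suppose that the system has a continuous linear embedding of finite dimension. Then one finite-dimensional template certifies every safety and persistence property that has a continuous ICC at all (Theorem~\ref{thm:complete}). The certificates satisfy the convex conditions used for computation in \cite{OMZ26}. They are quadratic for Schur-stable linear systems.

Second, suppose that the system is given by a polynomial map $f$ and has transients of every length. Then a fixed semi-algebraic template certifies all robust safety properties \emph{if and only if} the degrees of the iterates $f^j$ are bounded (Theorem~\ref{thm:main}). This is the condition under which $f$ becomes linear after finitely many polynomial observables are appended to its state. When it fails, no depth can compensate for a fixed polynomial degree or a fixed ReLU architecture. It fails whenever the Jacobian determinant of $f$ is not constant.

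Third, we compute how much degree is saved by depth, for unsafe sets that avoid a quadric region outside which trajectories can remain for up to $N$ steps (Theorem~\ref{thm:rate}). For affine systems, degree $2(N-k)+2$ suffices at depth $k\le N$, and this is sharp. For a generic map of degree $D\geq2$, the worst-case degree is exactly $2D^N$ at unlimited depth and is below $2D^{N+1}/(D-1)$ at depth zero. These bounds refer to the implication-based definition of ICCs. Under that definition, interpolation reduces the degree to two for affine systems, and saves less than a factor of two in the worst case for generic nonlinear ones.

The lower bounds in these two theorems use initial and unsafe sets whose complexity grows with the template. Proposition~\ref{prop:basin} gives a separate obstruction, for systems with several equilibria, in which both sets are single points. We prove the converse for safety only. The positive result does not extend to the automata-based certificates for linear temporal logic (Remark~\ref{rem:ltl}).

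\vspace{0.5em}\noindent\textbf{Related works.}
Interpolation entered model checking in \cite{McM03}. It inspired the barrier certificates of \cite{OMTZ24} and the closure certificates of \cite{OMZ26}. Vector certificates \cite{OMZ26v} are another way of combining several simple functions. Converse theorems \cite{Rat18,Liu22} and completeness results for sum-of-squares (SOS) hierarchies, such as \cite{Xue26}, allow the certificate to range over an infinite-dimensional class, whereas we fix the class before the property is given. In \cite[Theorem~3]{MTZ24}, sign alternation is used to show that a linear closure certificate can replace a barrier certificate of high degree, for a system with a constant transition map. We reuse that counting argument. Related limitations are known for Lyapunov functions of switched systems \cite{AJ16}, and the existence of polyhedral invariants with arbitrarily many faces is undecidable for linear programs \cite{Mon26}.

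Our positive result builds on the description of a linear orbit as a finite prefix followed by a tail near a compact group orbit. This description underlies the invariants of \cite{FOOPW19,ACOW22}, which depend on the initial condition. Relations between pairs of states of a linear system are used in \cite{ST11}. Super-linearization is studied in \cite{BC23}, and its equivalence with bounded degree growth is known from the theory of locally finite maps \cite{FM07}. The limit argument in our converse is in the spirit of Br\"ocker's theorem on limits of semi-algebraic families \cite{Bro92}, although we give a direct proof. To our knowledge, neither the characterization nor the exact degrees have appeared before.

\section{Preliminaries}
\label{sec:prelims}

\subsection{Notation}
We write $\N=\{0,1,\ldots\}$, $|x|$ for the Euclidean norm, and $\overline{Y}$ for the closure of a set $Y$. The $j$-th iterate of $f$ is $f^j$. The degree of a polynomial map is the largest total degree of its components.

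A set is \emph{semi-algebraic} if it is a finite Boolean combination of polynomial inequalities, and a function is semi-algebraic if its graph is. We use the following standard facts \cite{BCR98}.
\begin{enumerate}
\item[(F1)] A set defined by a first-order formula from semi-algebraic data is semi-algebraic.
\item[(F2)] An infinite semi-algebraic set contains an injective continuous arc along which each coordinate is constant or strictly monotone.
\item[(F3)] The sets in a semi-algebraic family have a bounded number of connected components.
\item[(F4)] The boundary of a semi-algebraic set lies in the zero set of the product of the nonzero polynomials in its description. Indeed, all signs are locally constant off that zero set.
\end{enumerate}
We also use that, for each $e\in\N$, every nonempty open subset of $\R^n$ contains a finite set on which no nonzero polynomial of degree at most $e$ vanishes. A grid with $e+1$ points per axis is an example.

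\subsection{Discrete-time Dynamical System}
Since the initial set will vary, we treat it as a part of the specification.

\begin{definition}
\label{def:system}
A \emph{system} is a pair $\Sys=(\Xx,f)$, where $\Xx\subseteq\R^n$ is nonempty and compact and $f:\Xx\to\Xx$ is continuous. It is \emph{polynomial} if $f$ is a polynomial map and $\Xx$ is semi-algebraic and equal to the closure of its interior. It has \emph{transients of every length} if $f^{N+1}(\Xx)\ne f^N(\Xx)$ for all $N\in\N$.
\end{definition}

The last condition says that the decreasing sequence of images $f^N(\Xx)$ never becomes constant. Corollary~\ref{cor:jacobian} gives two sufficient conditions for it.

\begin{definition}
\label{def:embedding}
A \emph{linear embedding} of $\Sys$ is a continuous injective map $\psi:\Xx\to\R^m$ together with a matrix $A$ such that $\psi\circ f=A\psi$. A polynomial system is \emph{super-linearizable} if it has a polynomial linear embedding whose first $n$ components are $x_1,\ldots,x_n$.
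\end{definition}

\subsection{Formal Specifications and Verification Results}

A \emph{safety problem} is a pair $(\Xx_0,\Xx_u)$ of disjoint nonempty compact subsets of $\Xx$. It is \emph{safe} if $\bigcup_{j\ge1}f^j(\Xx_0)$ misses $\Xx_u$, and \emph{strictly safe} if the closure of this union misses $\Xx_u$. It is \emph{robustly safe} if there is $\delta>0$ such that every sequence $(x_t)$ in $\Xx$ that starts within distance $\delta$ of $\Xx_0$ and satisfies $|x_{t+1}-f(x_t)|\le\delta$ stays at distance at least $\delta$ from $\Xx_u$. Robust safety implies strict safety.

A \emph{persistence problem} is a pair $(\Xx_0,\Xx_{VF})$ of nonempty compact subsets of $\Xx$. Let $\omega(x)$ be the set of subsequential limits of $(f^j(x))_{j\in\N}$. The problem is \emph{strictly persistent} if $\omega(x_0)\cap\Xx_{VF}=\emptyset$ for every $x_0\in\Xx_0$. In that case each trajectory from $\Xx_0$ visits $\Xx_{VF}$ finitely often.

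\begin{definition}[ICC \cite{OMZ26}]
\label{def:icc}
Let $\Tt_0,\ldots,\Tt_k:\Xx\times\Xx\to\R$ satisfy, for all $x,y\in\Xx$,
\begin{align}
&\Tt_0(x,f(x))\ge0,\label{eq:base}\\
&\Tt_i(f(x),y)\ge0\implies\Tt_{\min(i+1,k)}(x,y)\ge0\qquad(0\le i\le k).\label{eq:step}
\end{align}
They form an \emph{ICC of depth $k$} for a safety problem if, for some $\eta>0$,
\begin{equation}
\label{eq:safe}
\Tt_i\le-\eta\quad\text{on }\Xx_0\times\Xx_u\qquad(0\le i\le k).
\end{equation}
They form an ICC for a persistence problem if, for some $\eta>0$, all $x_0\in\Xx_0$ and all $y,y'\in\Xx_{VF}$,
\begin{equation}
\label{eq:pers}
\Tt_k(x_0,y)\ge0\ \wedge\ \Tt_k(y,y')\ge0\implies\Tt_k(x_0,y')\le\Tt_k(x_0,y)-\eta.
\end{equation}
\end{definition}

Depth zero gives the closure certificates of \cite{MTZ24}. We call an ICC \emph{convex} if it satisfies, in place of \eqref{eq:step} and \eqref{eq:pers}, the stronger conditions
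\begin{align}
&\Tt_{\min(i+1,k)}(x,y)\ge\Tt_i(f(x),y),\label{eq:cstep}\\
&\Tt_k(x_0,y')+\Tt_k(y,y')\le-\eta.\label{eq:cpers}
\end{align}
These are the inequalities of \cite[Section~4]{OMZ26} with $\gamma_i=\rho_1=\rho_2=1$.

For comparison, an \emph{interpolation-inspired barrier certificate} (IBC) \cite{OMTZ24} consists of functions $\Bb_0,\ldots,\Bb_k:\Xx\to\R$ such that $\Bb_0\le0$ on $\Xx_0$, every $\Bb_i$ is positive on $\Xx_u$, and $\Bb_i(x)\le0$ implies $\Bb_{\min(i+1,k)}(f(x))\le0$.

\begin{definition}[Template]
A \emph{template} is a family of functions on $\Xx\times\Xx$. An ICC is \emph{in} the template if each $\Tt_i$ belongs to it. The template is \emph{semi-algebraic} if it has the form $\{\tau(c,\cdot,\cdot)\mid c\in C\}$ for a semi-algebraic set $C\subseteq\R^p$ and a semi-algebraic function $\tau:C\times\Xx\times\Xx\to\R$, not necessarily continuous. Templates for IBCs are defined in the same way.
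\end{definition}

Polynomials of bounded degree, piecewise polynomials of bounded format, and ReLU networks with a fixed architecture and arbitrary weights are semi-algebraic templates. We record two elementary lemmas.

\begin{lemma}[Necessary conditions]
\label{lem:graph}
Every ICC satisfies
\begin{equation}
\label{eq:graph}
\Tt_{\min(j-1,k)}(x,f^j(x))\ge0\qquad(x\in\Xx,\ j\ge1).
\end{equation}
A problem with a continuous ICC is strictly safe or strictly persistent, respectively.
\end{lemma}
\begin{proof}
For $j=1$, \eqref{eq:graph} is \eqref{eq:base}. The case $j+1$ follows from the case $j$ at the point $f(x)$ and from \eqref{eq:step}.

For safety, the closed set $\{\max_i\Tt_i\ge0\}$ contains all pairs $(x,f^j(x))$ with $j\geq1$ and misses $\Xx_0\times\Xx_u$. Since $\Xx_0$ is compact, the problem is strictly safe. For persistence, suppose that $y\in\omega(x_0)\cap\Xx_{VF}$. Choose times $t_l$ with $t_{l+1}-t_l>k$ and $f^{t_l}(x_0)\to y$. By \eqref{eq:graph} and continuity, $\Tt_k(x_0,y)\ge0$ and $\Tt_k(y,y)\ge0$. This contradicts \eqref{eq:pers} with $y'=y$.
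\end{proof}

For a nonempty finite set $Z\subseteq\Xx$, define the union of shells
\[
\Sh_\varepsilon(Z)=\{y\in\Xx\mid\varepsilon\le|y-z|\le2\varepsilon\text{ for some }z\in Z\}.
\]

\begin{lemma}[Transient problems are robust]
\label{lem:robust}
Let $N\in\N$.
\begin{enumerate}
\item[(i)] If $\Xx_u$ misses $K=f^{N+1}(\Xx)\cup\bigcup_{j=0}^Nf^j(\Xx_0)$, then the safety problem $(\Xx_0,\Xx_u)$ is robustly safe.
\item[(ii)] Let the system be polynomial, and let $\Xx_0\subseteq\Xx$ and $Z\subseteq\Xx\setminus f^{N+1}(\Xx)$ be nonempty and finite. Then $(\Xx_0,\Sh_\varepsilon(Z))$ is a robustly safe problem for all small $\varepsilon>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $2\kappa>0$ be the distance between $\Xx_u$ and $K$. By uniform continuity there is $\delta\in(0,\kappa)$ such that, for every $\delta$-perturbed sequence and every $a\in\Xx$, the inequality $|x_t-a|\le\delta$ implies $|x_{t+j}-f^j(a)|<\kappa$ for $0\le j\le N+1$. Thus $x_0,\ldots,x_N$ are within $\kappa$ of $\bigcup_{j\le N}f^j(\Xx_0)$, and every later $x_t$ is within $\kappa$ of $f^{N+1}(x_{t-N-1})$. Hence all $x_t$ are within $\kappa$ of $K$.

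(ii) For small $\varepsilon$ the shells miss the closed set $f^{N+1}(\Xx)$ and any given finite set, so (i) applies once they are nonempty. For $z\in Z$, the set $\{|y-z|\mid y\in\Xx\}$ is semi-algebraic and accumulates at $0$. It therefore contains an interval $(0,\varepsilon_0)$.
\end{proof}

\section{Completeness of a Fixed Template}
\label{sec:main}

We first construct complete templates and then show that, for polynomial systems with transients of every length, the construction covers every system that has a semi-algebraic one.

\subsection{Systems with a Linear Embedding}

Let $\mathcal P_d(\psi)$ be the finite-dimensional space of polynomials of degree at most $d$ in $(\psi(x),\psi(y))$.

\begin{theorem}[Linear embeddings give complete templates]
\label{thm:complete}
Let $\Sys$ have a linear embedding $(\psi,A)$. There is $d\in\N$, depending only on the embedding, such that the following are equivalent for every safety problem and every persistence problem.
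\begin{enumerate}
\item[(i)] The problem is strictly safe or strictly persistent, respectively.
\item[(ii)] It has a continuous ICC.
\item[(iii)] It has a convex ICC in $\mathcal P_d(\psi)$.
\end{enumerate}
If the powers $A^j$ converge, one can take $d=2$.
\end{theorem}
\begin{proof}
Clearly (iii) implies (ii), and (ii) implies (i) by Lemma~\ref{lem:graph}. We prove that (i) implies (iii).

\emph{Coordinates.} The span of $\psi(\Xx)$ is invariant under $A$, so we may assume that it is $\R^m$. The vectors $A^j\psi(x)=\psi(f^j(x))$ are bounded, and hence so are the powers of $A$. Thus $A$ has spectral radius at most one and its eigenvalues of modulus one are semisimple. After a linear change of coordinates we have $\psi=(s,u)$ and $A=\operatorname{diag}(S,R)$, where $S$ has operator norm at most some $\rho<1$ and $R$ is orthogonal. Either block may be absent.

The closure $G$ of $\{R^j\mid j\in\N\}$ is a compact group, and each of its elements is a limit of powers $R^{j_l}$ with $j_l\to\infty$. Two distinct $G$-orbits are disjoint compact sets. A polynomial that is positive on one and negative on the other remains so after averaging over $G$, so invariant polynomials separate orbits. By Hilbert's basis theorem, finitely many of the differences $p(v)-p(w)$, with $p$ invariant, generate the same ideal as all of them. Hence there is a polynomial map $I$ with
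\[
I(v)=I(w)\iff w\in Gv.
\]
Scale $I$ to be $1$-Lipschitz on a ball about the origin that contains $u(\Xx)$. Put $d=\max(2,2\deg I)$. If $A^j$ converges, then $R$ is the identity and we take $I(v)=v$, which gives $d=2$.

\emph{The tail.} Define
\[
Q(x,y)=\tfrac12|s(y)|^2+|I(u(y))-I(u(x))|^2 .
\]
Then $Q(f(x),y)=Q(x,y)$. If $Q(x,y)=0$, then $s(y)=0$ and $u(y)\in Gu(x)$, so $\psi(y)$ is a subsequential limit of $\psi(f^j(x))$. As $\psi$ is a homeomorphism onto its image, $y\in\omega(x)$. By (i) and compactness there is therefore $\mu>0$ with $Q\ge3\mu$ on $\Xx_0\times\Xx_u$, or on $\Xx_0\times\Xx_{VF}$, respectively.

\emph{The certificate.} Choose $k\ge1$ with
\begin{equation}
\label{eq:depth}
\rho^{2(k+1)}\max_{x\in\Xx}|s(x)|^2<\mu,
\end{equation}
and set
\[
\Tt_i(x,y)=-|\psi(y)-A^{i+1}\psi(x)|^2\quad(0\le i<k),\qquad\Tt_k(x,y)=\mu-Q(x,y).
\]
These functions lie in $\mathcal P_d(\psi)$. Condition \eqref{eq:base} holds with equality, and so does \eqref{eq:cstep} for $i\ne k-1$. For $i=k-1$ we use the inequality $|a-b|^2\ge\frac12|a|^2-|b|^2$ and the properties of $I$:
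\begin{align*}
-\Tt_{k-1}(f(x),y)&=|s(y)-S^{k+1}s(x)|^2+|u(y)-R^{k+1}u(x)|^2\\
&\ge\tfrac12|s(y)|^2-\rho^{2(k+1)}|s(x)|^2+|I(u(y))-I(u(x))|^2\\
&>Q(x,y)-\mu=-\Tt_k(x,y).
\end{align*}

For safety, $\Tt_k\le-2\mu$ on $\Xx_0\times\Xx_u$. For $i<k$, the function $\Tt_i$ is negative unless $y=f^{i+1}(x)$, because $\psi$ is injective. It is thus negative on the compact set $\Xx_0\times\Xx_u$, and \eqref{eq:safe} holds for small $\eta$. For persistence, $\Tt_k(x_0,y')+\Tt_k(y,y')\le-2\mu+\mu$, which gives \eqref{eq:cpers} for any $\eta\le\mu$.
\end{proof}

For an affine map with a Schur-stable linear part and fixed point $x^*$, take $\psi(x)=x-x^*$. The certificates are then quadratic. By \eqref{eq:depth}, for a fixed system their depth is $O(\log(1/r))$ as $r\to0$, where $r$ is the distance from $x^*$ to $\Xx_u$ or $\Xx_{VF}$. The depth depends on no other feature of the sets.

The theorem also covers many nonlinear systems. The next corollary uses the extension of a local linearization to a basin of attraction, as in \cite{LM13}.

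\begin{corollary}
\label{cor:hartman}
Let $f$ be injective on $\Xx$ and $C^1$ near $\Xx$. Suppose that all trajectories converge to a fixed point $x^*$ at which $Df(x^*)$ is invertible and Schur stable. Then Theorem~\ref{thm:complete} applies with some $\psi:\Xx\to\R^n$ and $d=2$.
\end{corollary}
\begin{proof}
By the Hartman--Grobman theorem \cite[Theorem~6.3.1]{KH95}, there is a continuous injective map $h$ with $h\circ f=Df(x^*)h$ on an open neighborhood $V$ of $x^*$, which we may take to be forward invariant. The relatively open sets $\{x\in\Xx\mid f^j(x)\in V\}$ increase and cover $\Xx$, so $f^M(\Xx)\subseteq V$ for some $M$. Take $\psi=h\circ f^M$.
\end{proof}

\subsection{The Converse for Polynomial Systems}

The functions in the last construction describe the graphs of the iterates. We now show that this is unavoidable. Small unsafe shells around reachable points force one function of the chain to follow the graph of $f^N$, and a fixed semi-algebraic template can follow only graphs of bounded degree.

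\begin{theorem}[Templates bound the degrees of iterates]
\label{thm:bound}
For every semi-algebraic template $\tau$ on $\Xx\times\Xx$ there is $\Delta\in\N$ with the following property. Let $(\Xx,f)$ be a polynomial system, and let $N\ge1$ satisfy $f^{N+1}(\Xx)\ne f^N(\Xx)$ and $\deg f^N>\Delta$. Then some robustly safe problem, with $\Xx_0$ finite and $\Xx_u$ semi-algebraic, has no ICC of any depth in the template.
\end{theorem}
\begin{proof}
\emph{The constant $\Delta$.} For $c\in C$ and $x\in\Xx$, let
\[
S_{c,x}=\overline{\{y\in\Xx\mid\tau(c,x,y)\ge0\}}.
\]
Let $L_{c,x}$ be the set of points of $S_{c,x}$ that are local minima of the lexicographic order on $S_{c,x}$. By (F1), the condition $y\in L_{c,x}$ is semi-algebraic in $(c,x,y)$. Each $L_{c,x}$ is finite. Otherwise it would contain an arc as in (F2). Such an arc is strictly monotone in the lexicographic order, so its interior points are not local minima.

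For $1\le l\le n$, put
\[
Y_{c,l}=\{(x,y_l)\mid x\in\Xx,\ y\in L_{c,x}\}\subseteq\R^{n+1}.
\]
By (F1), membership of $(x,t)$ in these sets is decided by the signs of a fixed finite list of polynomials in $(c,x,t)$. Let $\Delta\ge1$ bound the sum of their degrees. The set $Y_{c,l}$ has finite fibers over $x$, so it has empty interior and is contained in its boundary. By (F4), for each $c$ and $l$ there is a nonzero polynomial $H_{c,l}(x,t)$ of degree at most $\Delta$ that vanishes on $Y_{c,l}$. We scale its coefficient vector to have norm one.

\emph{The problems.} Let $g=f^N$, and choose $l$ with $\deg g_l=\deg g>\Delta$. The set $\{x\in\Xx\mid g(x)\notin f^{N+1}(\Xx)\}$ is nonempty and relatively open, so it contains an open subset of $\R^n$. Choose in it a finite set $\Xx_0$ on which no nonzero polynomial of degree at most $\Delta\deg g$ vanishes. By Lemma~\ref{lem:robust}, the problem $(\Xx_0,\Sh_\varepsilon(g(\Xx_0)))$ is robustly safe for all small $\varepsilon$. Suppose that each of these problems has an ICC in the template.

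Fix a small $\varepsilon$. By \eqref{eq:graph} with $j=N$ and by \eqref{eq:safe}, one function $\tau(c,\cdot,\cdot)$ of the ICC satisfies, for all $x\in\Xx_0$,
\[
\tau(c,x,g(x))\ge0,\qquad\tau(c,x,y)<0\quad\text{for }y\in\Xx\text{ with }\varepsilon\le|y-g(x)|\le2\varepsilon.
\]
So $S_{c,x}$ contains $g(x)$ and has no point at distance strictly between $\varepsilon$ and $2\varepsilon$ from it. The part of $S_{c,x}$ within distance $\varepsilon$ of $g(x)$ is therefore nonempty, compact, and relatively open in $S_{c,x}$. Its lexicographic minimum belongs to $L_{c,x}$. Hence for every $x\in\Xx_0$ there is $t_x$ with
\[
H_{c,l}(x,t_x)=0,\qquad|t_x-g_l(x)|\le\varepsilon.
\]

\emph{The limit.} Let $\varepsilon\to0$ along a sequence for which the normalized polynomials $H_{c,l}$ converge. The limit $H$ is nonzero, has degree at most $\Delta$, and satisfies $H(x,g_l(x))=0$ on $\Xx_0$. The polynomial $H(x,g_l(x))$ has degree at most $\Delta\deg g$, so it is identically zero. Therefore $t-g_l(x)$ divides $H(x,t)$. This gives $\deg g_l\le\Delta$, a contradiction.
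\end{proof}

We can now state the characterization. Condition (c) below asks for convex polynomial certificates for all strictly safe problems, while (d) asks for much less.

\begin{theorem}[Complete templates characterize super-linearizability]
\label{thm:main}
Let $\Sys=(\Xx,f)$ be a polynomial system with transients of every length. The following are equivalent.
\begin{enumerate}
\item[(a)] $\sup_j\deg f^j<\infty$.
\item[(b)] $\Sys$ is super-linearizable.
\item[(c)] There is $d$ such that every strictly safe problem has a convex ICC consisting of polynomials of degree at most $d$.
\item[(d)] There is a semi-algebraic template in which every robustly safe problem with $\Xx_0$ finite and $\Xx_u$ semi-algebraic has an ICC.
\end{enumerate}
\end{theorem}
\begin{proof}
Under (a), the components of the maps $f^j$, $j\ge0$, span a finite-dimensional space that is closed under composition with $f$ (cf.\ \cite{FM07}). Extending $x_1,\ldots,x_n$ to a basis of it gives (b). Theorem~\ref{thm:complete} shows that (b) implies (c), and (c) trivially implies (d). Under (d), Theorem~\ref{thm:bound} gives $\deg f^N\le\Delta$ for all $N\ge1$, which is (a).
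\end{proof}

The assumption on transients is used only in the last implication, where it cannot simply be omitted. The map $2x^2-1$ eventually sends every nondegenerate subinterval of $[-1,1]$ onto $[-1,1]$. It has no robustly safe problem, so it satisfies (d) but not (a).

\begin{corollary}[A Jacobian test]
\label{cor:jacobian}
Let $\Sys$ be polynomial with $\det Df$ not constant. Suppose that $|\det Df|<1$ on $\Xx$, or that $f:\Xx\to\Xx$ is injective but not surjective. Then no semi-algebraic template contains ICCs for all robustly safe problems.
\end{corollary}
\begin{proof}
Since $\det Df\not\equiv0$, each $f^j(\Xx)$ has nonempty interior. In the first case the volumes of these sets are positive and strictly decreasing. In the second case $f^N(\Xx\setminus f(\Xx))$ is nonempty and misses $f^{N+1}(\Xx)$. So there are transients of every length. Each factor in $\det Df^N=\prod_{j<N}(\det Df)\circ f^j$ is a nonconstant polynomial. Hence $N\le n(\deg f^N-1)$, and (a) fails.
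\end{proof}

\subsection{The Roles of State Pairs and Depth}

ICCs combine two ideas, functions of pairs of states and chains of unbounded length. Neither idea gives a complete template without the other, even for linear systems.

\begin{proposition}
\label{prop:both}
Let $\Sys$ be a polynomial system with transients of every length. No semi-algebraic template contains IBCs for all robustly safe problems. For fixed $k$, no semi-algebraic template contains ICCs of depth at most $k$ for all robustly safe problems.
\end{proposition}
\begin{proof}
The set $\Xx\setminus f(\Xx)$ contains a segment. Place $M$ initial and $M$ unsafe points alternately on it. This problem is robustly safe by Lemma~\ref{lem:robust}(i) with $N=0$. The set $\{\Bb_0\le0\}$ meets the segment in at least $M$ components, which contradicts (F3) for large $M$.

For the second claim, take $N>k$ and $x$ with $f^N(x)\notin f^{N+1}(\Xx)$. Then $f^j(x)\in f^j(\Xx)\setminus f^{j+1}(\Xx)$ for $j\le N$. So $Z=\{f^j(x)\mid k<j\le N\}$ consists of $N-k$ points outside $f^{N+1}(\Xx)$. For small $\varepsilon$ the problem $(\{x\},\Sh_\varepsilon(Z))$ is robustly safe. Let $\Tt$ be the last function of an ICC of depth at most $k$ for it. By \eqref{eq:graph} and \eqref{eq:safe}, the set $\{y\in\Xx\mid\Tt(x,y)\ge0\}$ contains $Z$ and misses the shells. It has at least $N-k$ components, which contradicts (F3) for large $N$.
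\end{proof}

\subsection{Further Obstructions}

With several equilibria, a fixed template may fail already on single points. For a fixed point $a$, let $B_a=\{x\in\Xx\mid f^j(x)\to a\}$ be its basin.

\begin{proposition}
\label{prop:basin}
Let $a\ne b$ be fixed points of a polynomial system, and let $B_b$ contain $V\cap\Xx$ for an open ball $V$ about $b$. Suppose that one semi-algebraic template of continuous functions contains ICCs for all the strictly safe problems $(\{x_0\},\{b\})$ with $x_0\in B_a$. Then $\overline{B_a}\cap\overline{B_b}$ lies in the zero set of a nonzero polynomial.
\end{proposition}
\begin{proof}
Let $U_c=\{x\in\Xx\mid\tau(c,x,b)<0\}$. Let $U$ be the union of those $U_c$ that are forward invariant and miss $V$. Then $U$ is semi-algebraic by (F1), and it misses $B_b$.

Given $x_0\in B_a$, let $\tau(c,\cdot,\cdot)$ be the last function of an ICC for $(\{x_0\},\{b\})$. The set $U_c$ contains $x_0$ by \eqref{eq:safe} and is forward invariant by \eqref{eq:step}. Letting $j\to\infty$ in \eqref{eq:graph} shows that it misses $B_b$, and hence $V$. So $B_a\subseteq U$. Thus $\overline{B_a}\cap\overline{B_b}$ lies in the boundary of $U$, and (F4) applies.
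\end{proof}

\begin{remark}[LTL specifications]
\label{rem:ltl}
Theorem~\ref{thm:complete} does not carry over to the ICCs on products with B\"uchi automata of \cite[Section~3.3]{OMZ26}, if the labeling is arbitrary. Take $f(x)=x/2$ on $[-1,1]$ and the formula $\neg p$, for an atomic proposition $p$. The automaton for its negation moves from $q_0$ to an accepting sink $q_1$ on reading $p$. For a continuous ICC, \eqref{eq:graph} on the product shows that $x\mapsto\Tt_k((x,q_0),(0,q_1))$ is nonnegative wherever $p$ holds, and that $\Tt_k((0,q_1),(0,q_1))\ge0$. By \eqref{eq:pers}, the first function is then negative on $\Xx_0$. It thus separates two arbitrary disjoint finite sets, which no fixed degree can do.
\end{remark}

\section{Computation of ICCs}
\label{sec:computation}

This section relates the results to SOS programming and then quantifies the exchange between depth and degree.

\subsection{SOS Programming at a Fixed Degree}

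The programs of \cite[Sections~4.1 and~4.2]{OMZ26} certify each inequality $P\ge0$ on a set $\{g_1\ge0,\ldots,g_r\ge0\}$ by an identity $P=\sigma_0+\sum_i\sigma_ig_i$ with SOS polynomials $\sigma_i$. Putinar's theorem \cite{Put93} states that, if $M-|x|^2$ has such a representation for some $M>0$, then so does every polynomial that is positive on the set.

\begin{corollary}
\label{cor:sos}
For every super-linearizable system there is $d$ with the following property. Let $\Xx$, $\Xx_0$ and $\Xx_u$ (or $\Xx_{VF}$) each be given by a finite list of non-strict polynomial inequalities that includes a ball constraint. Consider the SOS program with $\gamma_i=\rho_1=\rho_2=1$ and $\deg\Tt_i\le d$. It is feasible for some depth, some $\eta>0$ and some SOS multipliers if and only if the problem is strictly safe (or strictly persistent).
\end{corollary}
\begin{proof}
Necessity follows from Lemma~\ref{lem:graph}. For sufficiency, use the certificate from the proof of Theorem~\ref{thm:complete} with $\eta$ halved. Since $\Xx$ has interior points, $\psi\circ f=A\psi$ is an identity of polynomials. Every required inequality is therefore either an identity or strict on the relevant set, and Putinar's theorem applies to the strict ones.
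\end{proof}

The corollary fixes the degree of the certificate. The degrees of the multipliers may still depend on the problem.

\subsection{Depth versus Degree}

Consider a polynomial system and a set $\Omega=\{y\mid q(y)\ge0\}$ with $\deg q\le2$, for example a ball around an attractor. Suppose that for some $N\ge1$,
\begin{equation}
\label{eq:settle}
f^{N+1}(\Xx)\subseteq\Omega,\qquad f^N(\Xx)\not\subseteq\Omega.
\end{equation}
Let $d(k)$ be the least $d$ such that every safe problem with $\Xx_u\cap\Omega=\emptyset$ has an ICC, in the sense of Definition~\ref{def:icc}, of depth at most $k$ and with polynomials of degree at most $d$. All these problems are robustly safe by Lemma~\ref{lem:robust}.

A polynomial map of degree $D$ is \emph{regular} if the degree-$D$ homogeneous parts of its components have no common zero in $\mathbb C^n\setminus\{0\}$. This is the non-vanishing of their resultant, so generic maps are regular. The lower bound rests on the following lemma.

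\begin{lemma}
\label{lem:double}
Let $g:\R^n\to\R^n$ be regular of degree $e\ge1$. If a nonzero polynomial $T(x,y)$ satisfies $T(x,g(x))\equiv0$ and $\nabla_yT(x,g(x))\equiv0$, then its degree in $x$ is at least $2e$.
\end{lemma}
\begin{proof}
Suppose that the degree in $x$ is below $2e$. Let $h$ be the degree-$e$ part of $g$. Give each $x_i$ weight $1$ and each $y_i$ weight $e$. Comparing terms of top degree in the assumed identities shows that the part of $T$ of highest weight satisfies the same identities with $h$ in place of $g$. So we may assume that $g=h$ and that $T$ is homogeneous of weight $a+me$, where $0\le a<e$ and $m\ge0$.

The forms $h_1,\ldots,h_n$ have no nontrivial common zero, so they are a regular sequence in $\R[x]$, and a regular sequence is quasi-regular \cite[Theorems~17.4 and~16.2]{Mat86}. We use the following consequence. If $P(x,y)$ is homogeneous in $y$ and $P(x,h(x))\equiv0$, then all coefficients of $P$, as a polynomial in $y$, lie in the ideal $(h_1,\ldots,h_n)$. This ideal has no nonzero element of degree below $e$. Hence
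\begin{equation}
\label{eq:quasi}
P\text{ homogeneous in }y,\quad\deg_xP<e,\quad P(x,h(x))\equiv0\quad\implies\quad P=0.
\end{equation}

As $\deg_xT<2e$, we have $T=P_1+P_2$, where $P_1$ has bidegree $(a,m)$ in $(x,y)$ and $P_2$ has bidegree $(a+e,m-1)$, with $P_2=0$ if $m=0$. By Euler's identity, $P_1=y\cdot\nabla_yT-(m-1)T$. This vanishes at $y=h(x)$, so $P_1=0$ by \eqref{eq:quasi}. Thus $T=P_2$ is homogeneous in $y$, and its coefficients lie in the ideal. We may write
\[
T(x,y)=\sum_{i=1}^nh_i(x)C_i(x,y),
\]
where each $C_i$ has bidegree $(a,m-1)$. At $y=h(x)$, the polynomial $\sum_iy_iC_i$ agrees with $T$, and $\sum_iy_i\,\partial C_i/\partial y_l$ agrees with $\partial T/\partial y_l$. By \eqref{eq:quasi},
\[
\sum_iy_iC_i=0\qquad\text{and}\qquad\sum_iy_i\frac{\partial C_i}{\partial y_l}=0\quad(1\le l\le n).
\]
Differentiating the first identity in $y_l$ and subtracting the second gives $C_l=0$. So $T=0$, a contradiction.
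\end{proof}

\begin{theorem}[Depth versus degree]
\label{thm:rate}
Let a polynomial system satisfy \eqref{eq:settle}.
\begin{enumerate}
\item[(i)] If $f$ is affine, then $d(k)\le2(N-k)+2$ for $0\le k\le N$. Equality holds for $f(x)=x/2$ on $[-1,1]^n$ with $\Omega=\{|y_1|\le2^{-N-1}\}$.
\item[(ii)] If $f$ is regular of degree $D\ge2$, then for every $k\in\N$,
\[
2D^N\le d(k)<\frac{D}{D-1}\cdot2D^N,
\]
and $d(k)=2D^N$ for $k\ge N$. One problem with finite sets $\Xx_0$ and $\Xx_u$ needs degree at least $2D^N$ at every depth.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Upper bounds.} For $0\le k\le N$, set
\[
\Tt_i(x,y)=-|y-f^{i+1}(x)|^2\quad(i<k),\qquad\Tt_k(x,y)=q(y)\prod_{j=k+1}^N|y-f^j(x)|^2.
\]
For $i<k$, we have $\Tt_i(x,y)\ge0$ exactly when $y=f^{i+1}(x)$. By \eqref{eq:settle}, we have $\Tt_k(x,y)\ge0$ exactly when $y\in\Omega$ or $y=f^j(x)$ for some $j>k$. Conditions \eqref{eq:base} and \eqref{eq:step} follow. For a safe problem with $\Xx_u\cap\Omega=\emptyset$, all these functions are negative on the compact set $\Xx_0\times\Xx_u$, which gives \eqref{eq:safe}. For affine $f$ their degrees are at most $2(N-k)+2$. For $\deg f=D\ge2$ we obtain $d(N)\le2D^N$ and
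\[
d(0)\le2+2(D+\cdots+D^N)<\frac{2D^{N+1}}{D-1}.
\]
The remaining upper bounds follow because $d(k)$ is nonincreasing in $k$.

\emph{Lower bound in (i).} Let $e_1$ be the first unit vector. Take $\Xx_0=\{e_1\}$ and
\[
\Xx_u=\{-e_1\}\cup\{3\cdot2^{-j-1}e_1\mid1\le j\le N+1\}.
\]
This problem is safe, and $\Xx_u$ misses $\Omega$. Let $\Tt$ be the last function of an ICC of depth at most $k$. The polynomial $t\mapsto\Tt(e_1,te_1)$ is negative at $-1$ and at $3\cdot2^{-j-1}$, and nonnegative at $2^{-j}$, for $k<j\le N+1$. These negative points bound $N-k+1$ intervals, each containing a nonnegative point. Each interval thus contains at least two zeros, counted with multiplicity.

\emph{Lower bound in (ii).} Let $g=f^N$ and $e=D^N$. The top-degree part of $g$ is the $N$-th iterate of that of $f$, so $g$ is regular of degree $e$. A regular map is a finite self-map of $\mathbb C^n$, so $\det Dg\not\equiv0$. By \eqref{eq:settle}, the set $W$ of interior points $x$ of $\Xx$ with $q(g(x))<0$ and $\det Dg(x)\ne0$ is nonempty and open. Its image $g(W)$ is open in $\R^n$ and lies in $\Xx\setminus\Omega$.

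Choose a finite set $\Xx_0\subseteq W$ on which no nonzero polynomial of degree at most $2e^2$ vanishes. Let
\[
O=g(W)\setminus\bigcup_{j=0}^Nf^j(\Xx_0).
\]
For every nonempty finite $Y\subseteq O$, the problem $(\Xx_0,Y)$ is safe and $Y$ misses $\Omega$. Suppose that each of these problems has an ICC of degree below $2e$, of some depth.

Let $K_Y$ be the compact set of polynomials $T$ of degree below $2e$, with coefficient vector of norm one, such that $T(x,g(x))\ge0$ for $x\in\Xx_0$ and $T\le0$ on $\Xx_0\times Y$. By \eqref{eq:graph} and \eqref{eq:safe}, each $K_Y$ is nonempty. Since $K_Y\cap K_{Y'}=K_{Y\cup Y'}$, some $T$ belongs to all of them. As $O$ is dense in $g(W)$, we have $T\le0$ on $\Xx_0\times g(W)$.

For $x\in\Xx_0$, the function $T(x,\cdot)$ therefore has a local maximum with value zero at $g(x)$. So $T(x,g(x))$ and $\nabla_yT(x,g(x))$ vanish on $\Xx_0$. These polynomials in $x$ have degree at most $2e^2$, so they vanish identically. This contradicts Lemma~\ref{lem:double}.
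\end{proof}

In case (i), the $N+1$ quadratics at full depth have $(N+1)\binom{2n+2}{2}$ coefficients in total, while the template of degree $2N+2$ has $\binom{2n+2N+2}{2n}$. This confirms the saving anticipated in \cite{OMZ26}. Case (ii) rules out a comparable saving in worst-case degree for generic nonlinear maps. The lower bounds also apply to convex ICCs. We do not claim that the products used for the upper bounds satisfy the convex conditions.

\section{Case Studies}
\label{sec:cases}

We apply the results to four examples. All conclusions are derived analytically.

\subsection{Two-Room Temperature Model}
The heat transfer model of \cite{OMZ26} simplifies to
\[
x_1'=0.01x_1+0.5x_2,\qquad x_2'=0.667x_1+0.01x_2
\]
on the invariant set $\Xx=[0,12]\times[0,10]$. In the proof of Theorem~\ref{thm:complete} we may take $s(x)=x$ and $\rho=0.677$, with $\max|s|^2=244$. If $\Xx_u$ or $\Xx_{VF}$ is at distance at least $r$ from the origin, we may take $\mu=r^2/6$. For $r=0.1$, condition \eqref{eq:depth} holds with $k=15$. So the same sixteen quadratic polynomials certify every safe problem and every persistence problem whose second set is at distance at least $0.1$ from the origin.

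\subsection{Two Quadratic Contractions}
On $\Xx=[-1,1]^2$, consider
\[
\tilde f(x)=\Big(\frac{x_1}2,\ \frac{x_2}2+\frac{x_1^2}8\Big),\qquad f(x)=\Big(\frac{x_1}2+\frac{x_2^2}8,\ \frac{x_2}2+\frac{x_1^2}8\Big).
\]
Both maps send $\Xx$ into itself, fix the origin, and multiply distances in the maximum norm by a factor between $1/4$ and $3/4$.

The map $\tilde f$ has the linear embedding $(x_1,x_2,x_1^2)$, with a Schur-stable matrix. Quartic ICCs therefore certify all of its strictly safe problems.

For $f$ we have $\det Df=\frac14-\frac{x_1x_2}{16}$, so no semi-algebraic template suffices, by Corollary~\ref{cor:jacobian}. The map is also regular. Let $\Omega$ be the ball of radius $r<1/2$ about the origin. Both coordinates of $f^j(1,1)$ are at least $2^{-j}$, so \eqref{eq:settle} gives $2^{N+1}\ge1/r$. By Theorem~\ref{thm:rate}, some robustly safe problem with $\Xx_u$ outside $\Omega$ needs degree at least $1/r$ at every depth. Nevertheless, Corollary~\ref{cor:hartman} provides a complete linear template of dimension $15$ for $f$. That template is necessarily not semi-algebraic.

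\subsection{Uncoupled Oscillators}
State pairs can help substantially even when the sets are simple. Let $z=(z_1,\ldots,z_m)\in(\R^2)^m$ and $\Xx=\{z\mid|z_j|\le2\text{ for all }j\}$. Let $f$ rotate $z_j$ by the angle $\theta_j$, where $\theta_1,\ldots,\theta_m,2\pi$ are linearly independent over the rationals. For $0<\varepsilon\le1$, let $\Xx_0$ be a simplex and let $\Xx_u$ be cut out by a half-space:
\[
\Xx_0=\Big\{z\ \Big|\ z_j=(r_j,0),\ r_j\ge0,\ \sum_jr_j\le1\Big\},\qquad\Xx_u=\Big\{z\in\Xx\ \Big|\ \sum_jz_{j,1}\ge1+\varepsilon\Big\}.
\]

\begin{proposition}
For every $\varepsilon$, this problem has a convex ICC of degree four and depth zero. For all sufficiently small $\varepsilon$, depending on $m$, every polynomial IBC of any depth has degree at least $2^m$.
\end{proposition}
\begin{proof}
The function $\Tt_0(z,w)=-\sum_j(|z_j|^2-|w_j|^2)^2$ satisfies \eqref{eq:base} and \eqref{eq:cstep} with equality. It is negative on $\Xx_0\times\Xx_u$, where $\sum_j|z_j|\le1<\sum_j|w_j|$.

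By Kronecker's theorem, every tail of a trajectory is dense in the torus of points with the same moduli $|z_j|$. The last function $\Bb_k$ of a polynomial IBC is therefore nonpositive on $K=\{\sum_j|z_j|\le1\}$. It is positive at the points of $\Xx$ with $\sum_j|z_j|>1+\varepsilon$, since their trajectories enter $\Xx_u$.

Suppose that $\deg\Bb_k<2^m$ along a sequence $\varepsilon\to0$. A normalized limit $\Bb\ne0$ is nonpositive on $K$ and nonnegative on $\Xx\setminus K$, so it vanishes on the boundary of $K$. Choose unit vectors $v_j\in\R^2$ for which $r\mapsto\Bb(r_1v_1,\ldots,r_mv_m)$ is a nonzero polynomial. It vanishes on the $2^m$ facets of $\{\sum_j|r_j|\le1\}$, so it has $2^m$ distinct affine factors. This is a contradiction.
\end{proof}

The same sign choices account for the exponential degree of sums of Euclidean distances in \cite{NPS08}.

\subsection{A Bistable Scalar System}
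Let $f(x)=x(3-x^2)/2$ on $\Xx=[-\sqrt5,\sqrt5]$. The fixed points $1$ and $-1$ attract $(0,\sqrt3)$ and $(-\sqrt3,0)$, respectively, so $0$ lies in the closures of both basins. The map is odd and sends $[\sqrt3,\sqrt5)$ diffeomorphically onto $(-\sqrt5,0]$. Define $b_0=0$ and $b_{j+1}\in[\sqrt3,\sqrt5)$ by $f(b_{j+1})=-b_j$. The $b_j$ are distinct, and $f^j$ is a local homeomorphism at $b_j$ that sends it to $0$. So the two closures have infinitely many common points. By Proposition~\ref{prop:basin}, no fixed degree certifies all the problems $(\{x_0\},\{-1\})$ with $x_0$ in the basin of $1$, whatever depths are allowed.

\section{Conclusion}

For polynomial systems with transients of every length, a fixed semi-algebraic template yields ICCs for all robust safety properties exactly when the system is super-linearizable. More generally, any continuous linear embedding of finite dimension gives a finite-dimensional template that is complete for strict safety and strict persistence. For generic nonlinear polynomial maps, depth saves less than a factor of two in worst-case degree on the transient problems of Section~\ref{sec:computation}. These results suggest building templates from linearizing coordinates of the system.

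We leave two questions open. The first is whether (c) implies (a) in Theorem~\ref{thm:main} without the assumption on transients. The second is which systems admit a complete template built from exponentials, such as a fixed network with sigmoid activations.

\end{document}
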